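# The Principle of Optimality in Dynamic Networks by a Single Tree Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Route guidance from forecast travel times rests on the dynamic principle of optimality of Kaufman and Smith. In a finite network without negative cycles, where entering an arc later never means leaving it earlier, every reachable node has a fastest path whose truncations are all fastest. We prove this by one exchange in a spanning tree of least total arrival time. Negative travel times, zero cycles and ties are allowed, and the existence of fastest paths needs no separate argument.

It follows that label-setting algorithms keep their static bounds whenever their condition on arc lengths holds at all times. Label-correcting algorithms remain correct, and keep the Bellman–Ford bound if they work in passes. We show that static bounds do not carry over to arbitrary label-correcting rules. The same proof treats fixed routes with random travel times when both hypotheses hold in expectation.

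## 1 Introduction

A guidance system that plans around congestion must charge each road the travel time expected at the moment the driver enters it. A search would then seem to need many arrival times at each intersection. Kaufman and Smith [13] showed that one is enough, provided a later start on an arc never gives an earlier finish and no cycle takes negative time. There is then a fastest route that reaches every intermediate node as early as possible. This is their Principle of Optimality for Dynamic Networks [13, Theorem 2], on which their algorithmic results are built.

The natural proof takes a fastest route and repairs it backward, one node at a time. One must first show that fastest routes exist, and then that the repairs end. We avoid both steps by choosing all routes at once. Among the finitely many spanning trees, take one with the least sum of arrival times. If any route were faster than this tree, changing one arc would give a better tree.

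## 2 Literature Review and Synopsis

Cooke and Halsey [7] solved the time-dependent problem with states that record both node and time. Dreyfus [10] proposed using Dijkstra's method with one label per node. Kaufman and Smith [13] showed that this can fail, and justified it under Assumption 1 below, which they credit to A. Prakash. The assumption is now called the first-in-first-out (FIFO) property; see Orda and Rom [14] and the survey of Dean [8].

The proof in [13] removes cycles to obtain a fastest path, replaces its initial part by a fastest path to the penultimate node, and recurses. As written, the recursion need not stop. With constant times $c_{12}=c_{13}=1$ and $c_{23}=c_{32}=0$, it may choose $(1,3,2)$ for node 2 and $(1,2,3)$ for node 3, and alternate forever. Stronger hypotheses remove the difficulty. Bellenguez et al. [3] assume strict FIFO, under which every fastest path has fastest truncations. Cheng [6, Proposition 6] completes the recursion when all cycles are strictly positive.

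For temporal graphs, in which time never runs backward, the corresponding principle appears in Bui-Xuan, Ferreira and Jarry [5]. Axiotis and Fotakis [2] and Bubboloni et al. [4] obtain trees in that setting by discarding redundant arcs.

The full statement, with ties and negative times, can be obtained from the analysis of the Bellman–Ford algorithm [16]. Dorfman, Kaplan, Tarjan and Zwick [9] point out, for battery-constrained routing, that this analysis needs only monotonicity and the absence of negative cycles. That route requires cycle removal, an induction over passes, and a proof that the predecessor pointers form a tree. Sobrinho [15] obtains related results from the convergence of routing protocols.

Our proof has none of these stages. The exchange it uses is classical: it is the pivot of the network simplex method for static shortest paths [1, Chapter 11], and a form of Howard's policy improvement [11]. The contribution is the observation that one such exchange, applied to an extremal tree, proves the whole dynamic principle. We have not seen it proved this way.

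Section 3 gives the proof and then derives the algorithmic consequences. Section 4 treats random travel times. Appendix A shows that one assertion of [13], the running-time clause of its Theorem 5, is false for unrestricted selection rules. We do not revisit the simulations of [13].

## 3 Optimal Paths in Deterministic Dynamic Networks

We use the model of [13]. The directed network $(\mathcal N,\mathcal A)$ has nodes $1,\dots,N$, all reachable from node 1. The set of times $T\subseteq\mathbb R$ contains 0. A vehicle entering arc $(i,j)$ at time $t\in T$ reaches $j$ at time $t+c_{ij}(t)\in T$. Travel times may have either sign, but there are *no negative cycles*: no trip returns to its starting node before it set out.

**Assumption 1** *For each arc $(i,j)$, the function $t\mapsto t+c_{ij}(t)$ is nondecreasing on $T$.*

A *path* is a finite trip leaving node 1 at time 0; it may repeat nodes. Listing its nodes with their arrival times gives a path in the expanded static network of [13], and conversely. Write $\tau(P)$ for the arrival time of $P$ at its last node. Write $PS$ for $P$ continued through the node or sequence of nodes $S$. A *truncation* is an initial part of a path. A path is *optimal* if no path to the same node arrives earlier.

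For paths $P$ and $Q$ ending at the same node, the two hypotheses give:

- **(M)** If $\tau(P)\le\tau(Q)$, then $\tau(PS)\le\tau(QS)$ for every continuation $S$.
- **(C)** If $P$ is a truncation of $Q$, then $\tau(P)\le\tau(Q)$.

Here (M) is Assumption 1 applied to each arc of $S$ in turn, and (C) is the absence of negative cycles.

**Theorem 1** *(Principle of Optimality for Dynamic Networks) Under Assumption 1 and in the absence of negative cycles, every node has a finite optimal path all of whose truncations are optimal. These paths can be chosen to form a spanning tree directed away from node 1.*

**Proof:** For a spanning tree $D$ directed away from node 1, let $D_k$ be its path to node $k$. Such trees exist and are finite in number. Choose one that minimizes $\sum_k\tau(D_k)$.

Suppose some path reaches its last node earlier than the tree does, and take one with the fewest arcs. It is not the trivial path $D_1$, so it has the form $Qj$, with $Q$ ending at some node $i$. Since $Q$ has fewer arcs, $\tau(D_i)\le\tau(Q)$. By (M),

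$$\tau(D_i\,j)\le\tau(Qj)<\tau(D_j).$$

By (C), then, $j$ does not lie on $D_i$. We therefore obtain another spanning tree by making $i$ the parent of $j$. Each tree path $D_jS$ becomes $D_i\,jS$, and the others are unchanged. The new tree reaches $j$ strictly earlier and, by (M), reaches no node later. This contradicts the choice of $D$.

Hence every $D_k$ is optimal, and its truncations are again paths of $D$. ■

This completes the proof of the principle. We turn to its consequences, keeping the same hypotheses and the tree $D$.

Let $f_k=\tau(D_k)$ be the optimal arrival time at $k$. Since $D_i\,j$ is a path to $j$,

$$f_j\le f_i+c_{ij}(f_i)\quad\text{for all }(i,j)\in\mathcal A,\qquad\text{with equality on the arcs of }D. \tag{1}$$

Together with $f_1=0$, this gives the forward functional equation $f_j=\min_{i\ne j}\{f_i+c_{ij}(f_i)\}$ for $j\ne1$.

The static algorithms considered in [13] keep labels $v_i$, initially $v_1=0$ and $v_i=\infty$ otherwise. They read the length $c_{ij}$ only when *expanding* node $i$, that is, when replacing $v_j$ by $\min\{v_j,v_i+c_{ij}\}$ for each arc $(i,j)$. The *natural generalization* of such an algorithm reads $c_{ij}(v_i)$ instead. We count this evaluation as one step.

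An algorithm is *label-setting* if it expands a node only when that node's label is optimal. This normally requires a condition on the arc lengths, such as $c_{ij}\ge0$ for Dijkstra's method, or $h_i\le c_{ij}+h_j$ for $A^*$ with estimates $h$. Following [13], we compare the dynamic network with the static *frozen network*, whose lengths are $c_{ij}(f_i)$. It meets any such condition that $c_{ij}(t)$ meets for all $t$.

**Theorem 2** *Under the hypotheses of Theorem 1, let $LS$ be a label-setting algorithm whose condition on arc lengths holds in the frozen network. Its natural generalization performs exactly the steps of $LS$ on the frozen network. It is therefore label-setting, finds optimal paths, and obeys the worst-case bounds of $LS$.*

**Proof:** Summing (1) shows that the frozen network has no negative cycle and that each path to $j$ has frozen length at least $f_j$. Equality holds exactly when (1) is an equality on every arc of the path, as it is for $D_j$. Thus the frozen distances are the $f_j$. A shortest frozen path, traveled in the dynamic network, reaches each of its nodes $k$ at time $f_k$, and so is optimal.

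Run the two algorithms side by side. As long as they agree, any node $i$ being expanded has $v_i=f_i$, because $LS$ is label-setting. Both then read $c_{ij}(f_i)$, so they continue to agree. ■

A *label-correcting* algorithm keeps a list, initially $\{1\}$. It repeatedly removes a node by some selection rule, expands it, and lists every node whose label falls. It stops when the list is empty. It *works in passes* if its run divides into stages, each of which expands every node listed at the start of the stage and expands no node twice. The usual queue form of Bellman–Ford is an example. The next proof is the standard one [16], with $D$ as the shortest-path tree.

**Theorem 3** *Under the hypotheses of Theorem 1, the natural generalization of any label-correcting algorithm stops with $v=f$. If it works in passes, it makes at most $N$ passes and $N|\mathcal A|$ evaluations of travel times.*

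**Proof:** Attach to each finite label value the path that produced it. Then $v\ge f$ throughout. An attached path cannot visit a node twice: the second visit would correspond to a later, hence smaller, value of that node's label, contrary to (C). Since labels strictly decrease, no path is attached twice. So there are finitely many label changes, and the algorithm stops.

When $v_i$ reaches $f_i$, node $i$ is on the list. By (1), after its next expansion $v_j=f_j$ for each child $j$ of $i$ in $D$. Induction on depth in $D$ gives $v=f$ at termination, so the attached paths are optimal. It also shows that nodes of depth $d$ have their final labels after $d$ passes. Depths are less than $N$, so the list is empty after at most $N$ passes. ■

Theorem 2 recovers Lemma 3 and Theorem 4 of [13]. Theorem 3 recovers the correctness clause of its Theorem 5, and the running-time clause for the Bellman–Ford bound. Appendix A shows that some restriction on the selection rule is necessary for the running-time clause.

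## 4 Stochastic Dynamic Networks

Now let the travel times $C_{ij}(t)$ be random. As in [13, Theorem 6], we compare routes fixed in advance. Each path $P$ has a random arrival time $A_P$, given by $A_{(1)}=0$ and $A_{Pj}=A_P+C_{ij}(A_P)$ when $P$ ends at $i$. We take the expectations $E[A_P]$ to be finite, and call $P$ optimal if it minimizes this expectation among paths to its last node.

**Assumption 2** *If $P$ and $Q$ end at $i$ and $E[A_P]\le E[A_Q]$, then $E[A_{Pj}]\le E[A_{Qj}]$ for every arc $(i,j)$.*

The absence of negative cycles now means that appending a cycle to a path never lowers its expected arrival time. This is automatic for nonnegative travel times. It is implicit in [13], and cannot be dropped, since constant travel times always satisfy Assumption 2.

**Theorem 4** *(Principle of Optimality for Stochastic Dynamic Networks) Under Assumption 2 and in the absence of negative cycles, every node has a finite optimal path all of whose truncations are optimal.*

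**Proof:** With $\tau(P)=E[A_P]$, the hypotheses give (M) and (C). The proof of Theorem 1 uses no other property of $\tau$. ■

## Appendix A: A Selection Rule Whose Static Bound Does Not Carry Over

Theorem 5 of [13] asserts that every label-correcting algorithm keeps its static worst-case bounds. However, a selection rule can detect time dependence and then behave badly. The bad behavior below is a binary counter, in the spirit of Johnson's exponential example [12].

Take the acyclic network with arcs $(1,2),(1,3),(2,3),(3,4)$ and all $(i,j)$ with $4\le i<j\le N$. The rule expands nodes $1,3,2$, and then node 3 again if it is listed. Afterward it selects the highest-numbered listed node if it has read two different times for arc $(3,4)$, and the lowest-numbered otherwise. On all other networks it uses a queue. With any static lengths on this network, it makes at most $N+1$ expansions.

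Now let $T=\mathbb Z$ and

$$c_{12}=c_{23}=1,\qquad c_{13}=3,\qquad c_{34}(t)=t,\qquad c_{ij}=-2^{N-i}\quad(4\le i<j).$$

Assumption 1 holds. The two expansions of node 3 read the times 3 and 2, so the rule switches to highest first. It next expands node 4, listing all of $5,\dots,N$ with the label $K=4-2^{N-4}$.

Let $x$ be the sum of $2^{N-m}$ over the unlisted nodes $m\ge5$, and let $x_j$ be the part of this sum with $m<j$. At this point $x=0$, and two properties hold:

- every listed node $j$ has label $K-x_j$;
- every node $j\ge5$ has label at least $K-x$.

If $i$ is the highest listed node, then $x=x_i+2^{N-i}-1$. Expanding $i$ therefore offers every higher node the value $K-(x+1)$, and lists them all. This raises $x$ by exactly one and preserves both properties. The list empties only when $x=2^{N-4}-1$, so the run has more than $2^{N-4}$ expansions.

Negative times are not essential here. Adding $(j-i)2^N$ to $c_{ij}$ for $4\le i<j$, and taking $T=\{0,1,2,\dots\}$, makes all travel times nonnegative without changing the run.
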